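# Matching Evaluation Bounds for Block Separable Monotone Equations with Convex Constraints and Blocks of Moderate Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many evaluations of $F$ are needed to solve $F(x)=0$, $x\in\Omega\subset\mathbb R^n$. Here $\Omega$ is a known closed convex set containing a solution, and $F$ is monotone, Lipschitz continuous and acts separately on blocks of $s$ coordinates. Only evaluations are counted, and they may be made outside $\Omega$. We give a deterministic method that reaches relative residual $\epsilon$ with $O((s^{3/4}n^{1/2}+s^3)\ln^4(n/\epsilon))$ evaluations. Conversely, for fixed $\gamma>0$, large $n$ and $s\ge n^\gamma$, every deterministic method needs $n^{-\gamma}\min\{n,s^{3/4}n^{1/2}\}$ evaluations when $\epsilon=n^{-4}$. At this accuracy, the deterministic complexity is therefore $s^{3/4}n^{1/2+o(1)}$ for $n^\gamma\le s\le n^{2/9}$. Blocks of size at least $n^{2/3}$ are as hard as unstructured systems, up to a factor $n^{o(1)}$.

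**Keywords:** nonlinear monotone equations; convex constraints; derivative-free method; block separability; evaluation complexity

**Mathematics Subject Classification:** 90C30; 90C56; 90C60

## 1 Introduction

This paper deals with the system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

in which $\Omega\subset\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone, Lipschitz continuous and known only through its values.

Many derivative-free methods for (1.1) descend from the work of Solodov and Svaiter [15], where one value of $F$ at a trial point separates the iterate from the solutions. Wang et al. [16] adapted this idea to convex constraints, and Yu et al. [18] combined it with a spectral step. Awwal et al. [2] used a hybrid of two positive spectral parameters and proved global convergence. Their experiments compare methods by the number of evaluations of $F$, in dimensions up to $10^5$.

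Four of the eight test maps in [2] act on each coordinate separately. This suggests the class

$$F(x)=(F_1(x_1),\dots,F_m(x_m)),\qquad x_e\in\mathbb R^s,\quad n=ms. \tag{1.2}$$

One evaluation now gives information about all $m$ blocks. If $\Omega$ is a product set, as in [2], the blocks can be solved independently. If $\Omega$ couples them, the right place to evaluate one block may depend on what is learned from the others. We ask how much separability is then worth.

The known results answer this only in part. Dimension-free bounds, such as those of Yoon and Ryu [17], Zhou [19] and Nguyen et al. [12] for related problems, are polynomial in the inverse accuracy or in condition numbers. Cutting plane methods [10] need $O(n\ln(1/\epsilon))$ evaluations and ignore (1.2).

The closest work is that of Dong et al. [6], refined by Ghadiri et al. [7]. They minimize decomposable convex functions with a number of single-block oracle calls nearly linear in $n$. Their calls are chosen sequentially, so this does not give a sublinear number of simultaneous evaluations. Interior point methods [11] take about $\sqrt n$ steps, which suggests the order $\sqrt n$ for fixed $s$. As noted in [6], however, they need barrier derivatives, which must be recovered from many oracle calls.

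Let $L$ be a Lipschitz constant of $F$, and suppose that a solution lies within distance $R$ of a given point. Let $N(n,s,\epsilon)$ be the least number of evaluations with which a deterministic method always finds $x\in\Omega$ satisfying $\|F(x)\|\le\epsilon LR$. The method knows $\Omega$, $L$, $R$ and the blocks. It may evaluate $F$ anywhere, and its other computations are not counted. Theorem 3.6 gives

$$N(n,s,\epsilon)=O\big((s^{3/4}n^{1/2}+s^3)\ln^4(n/\epsilon)\big),\qquad 0<\epsilon\le1/2. \tag{1.3}$$

Theorem 4.3 gives, for each fixed $\gamma>0$ and all large $n$,

$$N(n,s,n^{-4})\ge n^{-\gamma}\min\{n,\,s^{3/4}n^{1/2}\},\qquad s\ge n^\gamma. \tag{1.4}$$

Together with the cutting plane bound, these show that for $s=n^{\sigma+o(1)}$,

$$N(n,s,n^{-4})=\begin{cases}n^{1/2+3\sigma/4+o(1)},&0<\sigma\le 2/9,\\ n^{1+o(1)},&2/3\le\sigma\le1.\end{cases}$$

To our knowledge, both (1.3) and (1.4) are new. For $2/9<\sigma<2/3$ our bounds do not match.

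Section 2 presents the method and Section 3 analyses it. Section 4 constructs the problems that prove (1.4).

## 2 Motivation and proposed method

All norms are Euclidean. We translate, rescale and intersect $\Omega$ with a ball, so that the following assumptions hold.

**(Ai)** $F$ has the form (1.2), and each $F_e$ is monotone and $1$-Lipschitz on $\mathbb R^s$.

**(Aii)** $\Omega$ is a closed convex subset of the unit ball and contains a zero $\bar x$ of $F$.

**Tests.** Let $u\in\mathbb R^s$ with $\|u\|\le2$, and put $u^+=u-F_e(u)/2$. Then $\|u^+\|\le4$ and $\|F_e(u^+)\|\le5$. Lipschitz continuity and monotonicity give, respectively,

$$\langle F_e(u^+),u-u^+\rangle\ge\tfrac14\|F_e(u)\|^2,\qquad \langle F_e(u^+),a-u^+\rangle\le6\|F_e(a)\|\quad(\|a\|\le2). \tag{2.1}$$

A *test* with threshold $\tau$ *accepts* $u$ if $\|F_e(u)\|\le\tau$. Otherwise it returns the *cut*

$$g(a)=\tau^2/4-\langle F_e(u^+),a-u^+\rangle ,$$

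which is a shifted form of the hyperplane in [15]. Two evaluations of $F$ perform one test in every block. Put

$$\tau_1=\epsilon^2/(96m),\qquad\tau_2=\tau_1^2/24,\qquad r=\tau_2^2/20 .$$

Tests with threshold $\tau_1$ are *coarse*, and those with threshold $\tau_2$ are *fine*. By (2.1), every cut is negative at the tested point and nonnegative on the ball $B(\bar x_e,r)$. Moreover, every coarse cut is nonnegative at every finely accepted point of its block.

**Candidates.** As in [6], we keep inner and outer information. Let $I_e$ be the convex hull of all accepted points of block $e$, and put $I=\prod_eI_e$. Identify $v\in\mathbb R^{s+1}$ with the affine function $v(u)=\langle(1,u),v\rangle$, and set

$$P_e=\{u:\|u\|\le2,\ g(u)\ge0\text{ for all cuts }g\text{ of block }e\},\qquad D_e=\{v:\|v\|\le4,\ v\ge0\text{ on }I_e\}.$$

Let $K_e\subset\mathbb R^d$, $d=2s+2$, be the cone generated by $\{1\}\times P_e\times D_e$. We write its points as $z=(p,v)$ with $p=(t,tu)$. To test $p$ means to test $u$. Cuts are regarded as linear functions of $p$, and hence of $z$. For fixed $p$, the symbol $\langle p,\cdot\rangle$ denotes the linear function $(p',v')\mapsto\langle p,v'\rangle$.

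A *candidate* is a family $z_e=((1,u_e),v_e)$, $e=1,\dots,m$, such that

- $(u_1,\dots,u_m)\in\Omega$;
- $\sum_ev_e(x_e)\le-r$ for all $x\in\Omega$;
- the ball of radius $r$ about $(u_e,v_e)$ lies in $P_e\times D_e$ for every $e$.

The candidates form a compact convex set $Z$, which shrinks as tests are made.

**Log-concave measures.** Let $\mu$ be a probability measure with a log-concave density. Let $g$ be a nonzero linear function with mean $\bar g$ and standard deviation $\operatorname{sd}_\mu(g)$. By [8, Section 5], for $a\ge0$,

$$\mu\{g<\bar g-a\operatorname{sd}_\mu(g)\}\ge \mathrm e^{-1}-a,\qquad \mu\{|g-\bar g|>a\operatorname{sd}_\mu(g)\}\le \mathrm e^{1-a}. \tag{2.2}$$

In particular,

$$\bar g\le\tfrac14\operatorname{sd}_\mu(g)\quad\Longrightarrow\quad\mu\{g<0\}>0.11 . \tag{2.3}$$

Let $S$ be a closed convex set with nonempty interior that contains no line. Let $\nu$ be a measure on $S$ whose density is the exponential of an affine function. Define the concave function

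$$\Xi_\nu(z)=\inf_{\xi\ \mathrm{linear}}\ \ln\int \mathrm e^{\xi(z-Y)}\,d\nu(Y).$$

For $z\in\operatorname{int}S$ the infimum is attained at a unique $\xi$, and $\Xi_\nu$ is differentiable at $z$ with gradient $\xi$. The probability measure proportional to $\mathrm e^{-\xi}\nu$ has mean $z$ [3, Chapter 3]. For Lebesgue measure, $-\Xi_\nu$ is the entropic barrier of [4].

With $\nu$ the Lebesgue measure on $K_e$, put $\varrho_e=\exp(\Xi_\nu/d)$. Optimizing the scale of $\xi$ gives

$$\varrho_e(z)=\mathrm e\,\inf_\xi\frac{\xi(z)}d\Big(\int_{K_e}\mathrm e^{-\xi}\Big)^{1/d}, \tag{2.4}$$

where $\xi$ ranges over the linear functions positive on $K_e\setminus\{0\}$. The minimizer $\ell_z$ in the definition of $\Xi_\nu(z)$ satisfies $\ell_z(z)=d$. We write $\mu_z$ for the probability measure on $K_e$ with density proportional to $\mathrm e^{-\ell_z}$. Its mean is $z$.

**Certificates and gauges.** A *certificate* for block $e$ is a quadruple $(\mu,\ell,b,w)$. Here $\ell$ is linear, $\mu$ is a probability measure with density proportional to $\mathrm e^{-\ell}$ on an earlier version of $K_e$, and $b,w\in\mathbb R^{s+1}$ satisfy the following conditions.

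**(C1)** The vector $b$ is a nonnegative combination of vectors $(1,a)$ with $a$ finely accepted. Every coarse cut $g$ of the block, past or future, satisfies $\operatorname{sd}_\mu(g)\le g(b)$.

**(C2)** For all $(p,v)\in K_e$, we have $\operatorname{sd}_\mu(\langle p,\cdot\rangle)\le\langle p,w\rangle$.

A certificate stays valid as $K_e$ shrinks. Its *weight* is the linear function

$$z=(p,v)\mapsto\ell(z)/d+\langle b,v\rangle+\langle p,w\rangle ,$$

whose three terms are nonnegative on $K_e$. A *gauge* is a finite convex combination of weights and of the function $6t$.

The following procedure produces certificates.

**Probe at $z=((1,u),v)$ with tolerance $\delta\in(0,1]$.** Let $\Sigma$ be the covariance matrix of $\mu_z$, and let $\varsigma_1,\dots,\varsigma_d$ be the columns of $\Sigma^{1/2}$. For each of the $2d$ points $(p',v')=z\pm\varsigma_i/4$, do the following.

1. Apply the fine test to $p'$.
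2. Repeatedly apply the fine test to the centroid of the current set $Q=\{a\in P_e:v'(a)\le0\}$. Stop when a centroid is accepted or when $Q$ has smaller volume than a ball of radius $r\delta/32$.

The probe is *quiet* if it removes from $K_e$ at most $1/10$ of the mass of $\mu_z$, this measure being taken before the probe. Lemma 3.2 extracts a certificate from a quiet probe.

**The merit function.** Put

$$\Lambda=C_0\ln(n/\epsilon),\qquad\alpha=1/\Lambda,\qquad A=C_1\Lambda,\qquad J=\lceil C_2A\Lambda d\rceil ,$$

where $C_0,C_1,C_2$ are large absolute constants and $C_0$ is chosen last. The method works in phases. A phase starts with gauges $h_e$ and a number $V$ such that

$$\sum_eh_e(z_e)\le V\qquad\text{for all }z\in Z. \tag{2.5}$$

Its purpose is to halve $V$. Set $\delta=V^2/(A^2m^2\sqrt d)$, and let $\Theta$ be the set of integer powers of two in $[\sqrt\delta/8,2]$.

Suppose that $h_e$ uses the certificates $(\mu_j,\ell_j,b_j,w_j)$ with coefficients $\pi_j$. We suppress the index $e$ on these objects. Put

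$$\bar b=\sum_j\pi_jb_j,\qquad\tilde z=(z,\langle\bar b,v\rangle)\in\mathbb R^{d+1}.$$

Let $\tilde\mu_j$ be the product of $\mu_j$ and the exponential distribution with mean $1/d$, and let $c_j$ be the mean of $\tilde\mu_j$. For each $j$ and each $\theta\in\Theta$ the method keeps a convex set $S_{j,\theta}$. Let $\Xi_{j,\theta}$ be the function $\Xi_\nu$ for the restriction $\nu$ of $\tilde\mu_j$ to $S_{j,\theta}$. The method also keeps a linear function $f_e$. Define

$$U_e=f_e^{1-2\alpha}\varrho_e^{\alpha},\qquad W_e(z)=\sum_{\theta\in\Theta}\sum_j\frac{\pi_j\theta}{4\Lambda d}\,\Xi_{j,\theta}\Big(c_j+\frac{4\Lambda}{\theta}\tilde z\Big),\qquad\Phi(z)=\sum_e(U_e+W_e)(z_e).$$

**Algorithm 1**

**Step 0.** Set $h_e=6t$ for all $e$, and $V=6m$.

**Step 1 (new phase).** Set $k=0$, $f_e=h_e+(V/m)t$, and all $S_{j,\theta}=\mathbb R^{d+1}$.

**Step 2.** If $I\ne\emptyset$ and $\operatorname{dist}(\Omega,I)\le\epsilon/2$, return a point of $\Omega$ nearest to $I$. Otherwise let $z$ maximize $\Phi$ over $Z$, and put $\lambda_e=\max\{0,-\langle p_e,v_e\rangle\}$. If $\sum_e\lambda_e\le m\delta$, go to Step 4.

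**Step 3 (cutting round).** In each block with $\lambda_e\ge\delta/2$, do one of the following. Then go to Step 2.

- (a) If $h_e(z_e)>\sqrt{\lambda_e}/2$, apply the coarse test to $p_e$.
- (b) Otherwise take $\theta\in\Theta\cap(\sqrt{\lambda_e}/4,\sqrt{\lambda_e}/2]$ and apply the coarse test to $p_e+\theta\bar b$. If it rejects, let $g$ be its cut, viewed as a linear function on $\mathbb R^{d+1}$. If it accepts, let $g(p',v',y)=\langle p_e,v'\rangle+\theta y$. For every $j$, intersect $S_{j,\theta}$ with
$$\{Y:g(Y)\ge g(c_j)-\Lambda\operatorname{sd}_{\tilde\mu_j}(g)\}. \tag{2.6}$$

**Step 4 (probing round).** Increase $k$ by one and probe every block at $z_e$ with tolerance $\delta$. If the probe is quiet and the new certificate has weight at most $h_e(z_e)$ at $z_e$, let $h_e^k$ be its weight. Otherwise let $h_e^k=h_e$. Add $(A/J)h_e^k$ to $f_e$. If $k<J$, go to Step 2.

**Step 5.** Replace $h_e$ by $J^{-1}\sum_{k=1}^Jh_e^k$ and $V$ by $V/2$. Go to Step 1.

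**Remark 2.1.** Step 3 is a hybrid of two tests. Test (a) is an ordinary central cut, and its gain is proportional to $h_e(z_e)$. Test (b) first moves the point toward a region known to be acceptable, so that either answer excludes $z_e$ with a margin. The $2d$ points of a probe span a cross-polytope whose inradius is $\sqrt d$ times smaller than its circumradius. This ratio is the source of the fractional power of $s$.

**Remark 2.2.** The classical bound $N=O(n\ln(1/\epsilon))$ also follows from (2.1). Treat $\mathbb R^n$ as one block, and test with threshold $\epsilon/2$ the centroid of the uncut part of $\{x:\operatorname{dist}(x,\Omega)\le\epsilon/2\}$. Each rejection removes a fixed fraction of the volume, while $B(\bar x,\epsilon^2/80)$ remains. The projection of an accepted centroid onto $\Omega$ solves the problem.

## 3 Convergence Analysis

In this section $c$ and $C$ denote positive absolute constants that do not depend on $C_0,C_1,C_2$.

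**Lemma 3.1.** *A point $x$ returned in Step 2 satisfies $\|F(x)\|\le\epsilon$. If Step 2 does not stop, then $Z\ne\emptyset$, and (2.5) implies $V\ge\sqrt{r/(3dm)}$.*

*Proof.* Let $u\in I_e$. Write $u$ as a convex combination of accepted points $a$ and average the second inequality in (2.1). With the first inequality this gives $\|F_e(u)\|^2\le24\tau_1$. Thus $\|F\|\le\epsilon/2$ on $I$, and the first claim follows.

Suppose that $I\neq\emptyset$ and $\operatorname{dist}(\Omega,I)>\epsilon/2$. Choose a unit vector $\zeta$ with $\langle\zeta,a-x\rangle\ge\epsilon/2$ for all $a\in I$ and $x\in\Omega$. Then

$$u_e=\bar x_e,\qquad v_e(u)=\langle\zeta_e,u\rangle-\min_{a\in I_e}\langle\zeta_e,a\rangle+\frac{\epsilon}{4m}$$

define a candidate. If some $I_e$ is empty, take instead $v_e=-1$ in that block and the constant function $1/(2m)$ in the others.

For the last claim, take a certificate with weight $h$ and a point $z=(p,v)\in K_e$ with $\langle p,v\rangle\ne0$. Choose $g=\pm\langle p,\cdot\rangle$ with $g(z)>0$. Translation by $z/\ell(z)$ maps the support of $\mu$ into itself and multiplies the density by $\mathrm e^{-1}$. By (2.2),

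$$\mu\{g\ge\bar g+g(z)/\ell(z)\}\ge \mathrm e^{-2}.$$

Chebyshev's inequality and (C2) give

$$|\langle p,v\rangle|\le \mathrm e\,\ell(z)\langle p,w\rangle\le3d\,h(z)^2 .$$

The resulting bound also holds for $h=6t$, because $|\langle p,v\rangle|\le9t^2$. It therefore holds for every gauge, since a gauge is at least its smallest component. Every candidate has a block with $\langle p_e,v_e\rangle\le-r/m$, and the claim follows. □

We may therefore assume $\sqrt{r/(3dm)}\le V\le6m$. Then $V$, $\delta$, $r$ and their reciprocals are bounded by fixed powers of $\Lambda n/\epsilon$. For large $C_0$ we have $\delta\le1$, $|\Theta|\le\Lambda$ and $\ln(1/(r\delta))\le\Lambda$.

**Lemma 3.2.** *A probe at a block $z=(p,v)$ of a candidate uses $O(d^2\Lambda)$ evaluations. A quiet probe yields a certificate whose weight at $z$ is at most $9d^{1/4}\sqrt\beta$, where $\beta=\max\{0,\langle p,v\rangle\}+\delta$.*

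*Proof.* For linear $g$ we have $\operatorname{sd}_{\mu_z}(g)^2=\sum_ig(\varsigma_i)^2$. By (2.3), a nonzero linear function that is nonpositive at some probe point is negative on more than $1/10$ of the mass of $\mu_z$. Hence all probe points are interior to the cone, and the tests are well defined. The first coordinates of opposite probe points sum to $2$, so $\|v'\|\le8$.

Each rejected centroid reduces the volume of $Q$ by a fixed factor. Thus each probe point needs $O(s\Lambda)$ tests.

Suppose that the probe is quiet. By the first paragraph, every $p'$ was accepted. No centroid $a$ was accepted, because that would impose the constraint $\langle(1,a),\cdot\rangle\ge0$, whose left side is nonpositive at $(p',v')$.

It follows that $v'\ge-\delta$ on the new set $P_e$. Otherwise, shrinking $P_e$ by the factor $\delta/32$ about a violating point would put a ball of radius $r\delta/32$ inside $Q$.

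Let $v^\delta$ be the affine function $v+\delta$. For a coarse cut $g$ we have $g(z\pm\varsigma_i/4)\ge0$, and so $|g(\varsigma_i)|\le4g(p)$. The inequalities $v'\ge-\delta$ are used in the same way. For every $(p'',v'')$ in the new cone we obtain

$$\operatorname{sd}_{\mu_z}(g)\le4\sqrt d\,g(p),\qquad\operatorname{sd}_{\mu_z}(\langle p'',\cdot\rangle)\le4\sqrt d\,\langle p'',v^\delta\rangle .$$

Put $\kappa=d^{1/4}\sqrt\beta$ and

$$\ell=\kappa\ell_z,\qquad b=4\sqrt d\,p/\kappa,\qquad w=4\sqrt d\,v^\delta/\kappa .$$

Passing from $\ell_z$ to $\ell$ divides all standard deviations by $\kappa$. Also, $p$ is the midpoint of two finely accepted vectors. Hence (C1) and (C2) hold. The weight at $z$ is at most $\kappa+8\sqrt d\,\beta/\kappa=9\kappa$. □

The next three lemmas concern a phase that starts with (2.5) and has had at most $\mathrm e^{\Lambda/2}$ rounds.

**Lemma 3.3.** *On $Z$ we have $-2\Lambda V\le\sum_eW_e\le0$. Each $W_e$ is concave, and differentiable at every candidate.*

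*Proof.* The choice $\xi=0$ gives $\Xi_{j,\theta}\le0$. For the lower bound, fix $j$ and $\theta$, and write $S=S_{j,\theta}$. By (2.2), the complement of $S$ has $\tilde\mu_j$-measure at most $\epsilon'=\mathrm e^{1-\Lambda/2}$.

Let $Y$ have law $\tilde\mu_j$, let $X=\xi(c_j-Y)$, and let $\sigma$ be the standard deviation of $X$. We have $\mathbb EX=0$, and $X\ge\sigma/4$ with probability more than $0.11$. From $\mathrm e^X\ge1+X+\frac12\max\{X,0\}^2$ and the Cauchy–Schwarz inequality,

$$\mathbb E[\mathrm e^X1_S]\ge1-\epsilon'-\sqrt{\epsilon'}\,\sigma+c\sigma^2\ge1-C\epsilon' .$$

Every function $g$ used in (2.6) satisfies $g(\tilde z)\ge0$ at all later candidates. Hence translation by $4\Lambda\tilde z/\theta$ maps $S$ into itself. It also maps the support of $\tilde\mu_j$ into itself. Changing variables, we get

$$\Xi_{j,\theta}\Big(c_j+\frac{4\Lambda}\theta\tilde z\Big)\ge-\frac{4\Lambda}\theta\big(\ell_j(z)+d\langle\bar b,v\rangle\big)-C\epsilon' .$$

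Therefore $W_e\ge-\Lambda(h_e+C\epsilon')\ge-\Lambda(h_e+V/m)$, and (2.5) gives the bound.

For a finite measure $\nu$ with a density, $\Xi_\nu=-\infty$ outside the interior of its convex support. The arguments of $\Xi_{j,\theta}$ are thus interior points, and the last claim follows. □

Let $\Phi^*=\max_Z\Phi$, and let $z$ be the maximizer in Step 2. The tangent affine function of $\Phi$ at $z$ is at most $\Phi^*$ on $Z$. To bound the next value of $\Phi^*$, it suffices to compare each updated term with its old tangent. The terms of $W_e$ are concave and can only decrease, so they stay below their tangents.

For $U_e$, drop the index $e$ and let $T$ be the tangent at $z$. Suppose that $K$ becomes $K'\subset K$ and $f$ becomes $f+\Delta$, where $\Delta$ is linear and nonnegative on $K'$. Put

$$X=\frac{(1-2\alpha)d}{\alpha f(z)}\,\Delta,\qquad G=\int_{K'}\mathrm e^X\,d\mu_z .$$

If $G<\infty$, apply (2.4) with $\xi=\ell_z-X$, and then the weighted arithmetic–geometric mean inequality. For every new candidate $z'$,

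$$\begin{aligned}U^{\rm new}(z')&\le U(z)\Big[(1-2\alpha)\frac{(f+\Delta)(z')}{f(z)}+\alpha\frac{(\ell_z-X)(z')}d+\alpha G^{1/d}\Big]\\&=T(z')+\alpha U(z)\,(G^{1/d}-1).\end{aligned} \tag{3.1}$$

**Lemma 3.4.** *A cutting round does not increase $\Phi^*$, and a probing round increases it by at most $CV/J$. Throughout the phase, on $Z$,*

$$f_e/2\le U_e\le2f_e,\qquad\sum_ef_e\le C\Lambda V. \tag{3.2}$$

*Proof.* On $Z$ we have $cr/\sqrt d\le\varrho_e\le C$. The upper bound follows from (2.4) with $\xi=d\cdot t$. The lower bound follows from Jensen's inequality on a ball of radius $cr$ about $z_e$ inside $K_e$. Since $f_e\ge V/m$, we get $U_e\le2f_e$ for large $C_0$.

In a cutting round $\Delta=0$ and $G\le1$, so $\Phi^*$ does not increase.

In a probing round $\Delta=(A/J)h_e^k$. Since $h_e^k(z_e)\le h_e(z_e)\le f_e(z_e)$, the mean $\bar X$ of $X$ under $\mu_{z_e}$ is at most $1/C_2$. Moreover, $X\ge0$ on a set of measure at least $9/10$: on the new cone if the probe is quiet, and on the old cone if it is not. By (2.3), $\operatorname{sd}(X)\le4\bar X$. For large $C_2$, the tail bound in (2.2) now gives

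$$\int|\mathrm e^X-1|\,d\mu_{z_e}\le C\bar X .$$

If the probe is not quiet, then $G\le9/10+C/C_2\le1$. If it is quiet, then $G\le1+C\bar X$, and the last term of (3.1) is at most $C(A/J)h_e^k(z_e)$.

Since $\sum_e\langle p_e,v_e\rangle\le0$ and $\sum_e\lambda_e\le m\delta$, the numbers $\beta_e$ of Lemma 3.2 satisfy $\sum_e\beta_e\le2m\delta$. The total increase is therefore at most

$$C\frac AJd^{1/4}\sum_e\sqrt{\beta_e}\le C\frac AJd^{1/4}m\sqrt{2\delta}\le\frac{CV}J .$$

At the start of the phase $\Phi^*\le4V$, so $\Phi^*\le CV$ throughout. By Lemma 3.3, $\sum_eU_e\le C\Lambda V$ on $Z$. With the lower bound on $\varrho_e$, this gives $f_e\le(C\Lambda m)^2$. Hence $U_e/f_e=(\varrho_e/f_e^2)^\alpha\ge1/2$ for large $C_0$, and (3.2) follows. □

**Lemma 3.5.** *A cutting round decreases $\Phi^*$ by at least $c\sqrt{m\delta}/(\Lambda d)$.*

*Proof.* We show that every block treated in Step 3 falls below its tangent by at least $c\sqrt{\lambda_e}/(\Lambda d)$. Drop the index $e$ and write $h$ for $h(z)$.

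In case (a), the new cone satisfies a linear constraint that is violated at $z$. The constraint is the cut if $p$ is rejected, and $\langle p,\cdot\rangle\ge0$ if $p$ is accepted. By (2.2), $G\le1-\mathrm e^{-1}$. Also $U(z)\ge h/2\ge\sqrt\lambda/4$, so (3.1) gives the claim.

In case (b), put $\sigma_j=\operatorname{sd}_{\tilde\mu_j}(g)$ and $\bar\sigma=\sum_j\pi_j\sigma_j$. We first show that

$$g(\tilde z)\le-\theta\bar\sigma. \tag{3.3}$$

If the test rejects, then $g(p)<-\theta g(\bar b)$, and (C1) gives (3.3). If it accepts, (C2) gives $\sigma_j\le\langle p,w_j\rangle+\theta/d$, and so $\bar\sigma\le h+\theta$. Since $h$ and $\theta$ are at most $\sqrt\lambda/2$,

$$g(\tilde z)+\theta\bar\sigma\le-\lambda+2\theta h+\theta^2\le0 .$$

This proves (3.3).

Because $h\le\sqrt\lambda/2\le3/2$, the function $6t$ has coefficient at most $1/4$ in the gauge. By Markov's inequality, the indices $j$ with $\sigma_j\le4\bar\sigma$ therefore have total coefficient at least $1/2$. For each of them, (3.3) gives

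$$g\Big(c_j+\frac{4\Lambda}\theta\tilde z\Big)\le g(c_j)-\Lambda\sigma_j .$$

The argument on the left is the mean of the tilted measure that attains $\Xi_{j,\theta}$ there. By (2.2), intersection with (2.6) removes at least a fraction $\mathrm e^{-1}$ of that measure. Using the old minimizer $\xi$ in the new infimum, we see that $\Xi_{j,\theta}$ falls below its tangent by at least $-\ln(1-\mathrm e^{-1})$. Hence $W$ falls below its tangent by at least $c\theta/(\Lambda d)$, as claimed.

The treated blocks have $\sum\lambda_e\ge m\delta/2$, and so $\sum\sqrt{\lambda_e}\ge\sqrt{m\delta/2}$. □

**Theorem 3.6.** *Let (Ai) and (Aii) hold, and let $0<\epsilon\le1/2$. Algorithm 1 returns $x\in\Omega$ with $\|F(x)\|\le\epsilon$ after*

$$O\big((s^{3/4}n^{1/2}+s^3)\ln^4(n/\epsilon)\big)$$

*evaluations of $F$. The implied constant is absolute.*

*Proof.* Condition (2.5) holds at Step 0. Consider a phase that starts with it. By Lemmas 3.3 and 3.4, $\Phi^*$ starts at most at $4V$, rises by at most $CV$ in total, and is at least $-2\Lambda V$ while $Z\ne\emptyset$. By Lemma 3.5, the number of cutting rounds is at most

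$$1+\frac{C\Lambda^2dV}{\sqrt{m\delta}}=O(\Lambda^3d^{5/4}\sqrt m).$$

There are at most $J=O(\Lambda^2d)$ probing rounds. For large $C_0$ the sum of these numbers is less than $\mathrm e^{\Lambda/2}-1$. So the phase ends before the restriction preceding Lemma 3.3 can fail.

A cutting round costs two evaluations, and a probing round costs $O(d^2\Lambda)$. The phase therefore costs $O(\Lambda^3(d^{5/4}\sqrt m+d^3))$ evaluations.

The functions $h_e^{\rm new}$ formed in Step 5 are gauges. By (3.2), on $Z$,

$$A\sum_eh_e^{\rm new}\le\sum_ef_e\le C\Lambda V .$$

For $C_1\ge2C$ this is (2.5) with $V/2$. By Lemma 3.1, the method stops within $O(\Lambda)$ phases and its output is correct. Finally, $d\le4s$ and $s^{5/4}\sqrt m=s^{3/4}n^{1/2}$. □

## 4 Worst-Case Test Problems

We now build problems that are hard for every deterministic method. The notation of this section is independent of Sections 2 and 3.

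The solution encodes a hidden path through about $s^{1/4}\sqrt m$ blocks, in the manner of pointer chasing [14]. Blocks are assigned to steps by a recursive use of the polynomial designs of Nisan and Wigderson [13]. Reading one step takes about $s$ evaluations. For this we use orthogonal directions as in [9, 10], protected by a variant of the shielding construction of Bubeck et al. [5].

Fix $\gamma\in(0,1]$, let $n$ be large, and let $s\ge n^\gamma$. Choose a prime $q\in[n^{\gamma/8},2n^{\gamma/8}]$, and put

$$\nu=\lceil24/\gamma\rceil,\quad k=\lfloor(s-1)/3\rfloor,\quad\eta=C_\gamma\sqrt{\ln n/s},\quad J=\lfloor\eta^{-2}\rfloor,\quad M=\min\{m,\lfloor\sqrt s/q^2\rfloor\},$$

where $C_\gamma$ is a large constant. Let $D\ge0$ be the largest integer with $Mq^{2D}\le m$. Set $K=Mq^D$ and $\Gamma=Mq\nu^D$. Since $D\le4/\gamma$, for large $n$ we have

$$n^{-1/2}\le\eta\le\tfrac1{10},\qquad\eta\Gamma\le\tfrac1{40},\qquad 3J\le k/2,\qquad KJ\le n. \tag{4.1}$$

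**Paths.** An *address* is a polynomial of degree at most $\nu$ over $\mathbb F_q$. There are more than $n^3$ addresses. A *path* is a sequence of addresses $P=(a_0,\dots,a_K)$ with $a_0=0$. Its steps are $i=0,\dots,K-1$.

Arrange the steps in a tree of consecutive intervals. An interval of level $l$ has $Mq^l$ steps, so the root has level $D$. An interval of positive level has $q$ children, indexed by $\xi\in\mathbb F_q$. If its first step is $i$, the path gives child $\xi$ the *label* $a_i(\xi)$.

To step $i$ the path assigns the block indexed by $i$ together with the labels of the $D$ non-root intervals containing $i$. There are $Kq^D\le m$ such indices.

For two paths, call step $i$ *shared* if both assign it the same block. A shared step is a *clash* if $a_i\ne a_i'$. It is a *split* if $a_i=a_i'$ and $a_{i+1}\ne a_{i+1}'$.

**Lemma 4.1.** *Two distinct paths have at least one split, and at most $\Gamma$ times as many clashes as splits.*

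*Proof.* Say that step $i$ *differs* if $(a_i,a_{i+1})\ne(a_i',a_{i+1}')$. The block of step $i$ depends only on $a_0,\dots,a_i$, so the first differing step is a split.

Call an interval *common* if it and its ancestors have the same labels in both paths. The root is common, and only common intervals contain shared steps. Let $X(I)$ be the number of clashes in $I$ minus $\Gamma$ times the number of splits in $I$. We prove two statements about a common interval $I$ of level $l$, by induction on $l$.

(i) If the addresses at the first step of $I$ agree and some step of $I$ differs, then $X(I)\le Mq\nu^l-\Gamma\le0$.

(ii) In all cases, $X(I)\le M\nu^l$.

For $l=0$ there are at most $M$ clashes, and in (i) the first differing step is a split.

Let $l>0$. In (i) all children are common. The child containing the first differing step satisfies the hypothesis of (i), and we apply (ii) to the other children. Thus

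$$X(I)\le Mq\nu^{l-1}-\Gamma+(q-1)M\nu^{l-1}\le Mq\nu^l-\Gamma .$$

For (ii), if the first addresses agree then $X(I)\le0$. If they do not, the two polynomials agree at no more than $\nu$ points. Then at most $\nu$ children are common, and (ii) follows by induction.

Statement (i) for the root proves the lemma. □

**The constraint set.** Choose unit vectors $\alpha_a$ and $\alpha_{a,a'}$ in $\mathbb R^k$, one for each address and one for each ordered pair of addresses. We require all mutual inner products to be at most $\eta$ in absolute value. Independent random unit vectors have this property with positive probability when $C_\gamma$ is large.

Each block has coordinates $(t,w,w',y)\in\mathbb R\times(\mathbb R^k)^3$, and we call $y$ the *key*. On any leftover coordinates and blocks, both $F$ and the points of $\Omega$ are zero.

Let $c_{a,a'}=(1,\alpha_a,\alpha_{a,a'})$, and let $\mathcal C$ be the convex cone generated by these vectors. For a path $P$, let $X^P$ equal $c_{a_i,a_{i+1}}$ in the block of step $i$ and zero in the other blocks. Define

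$$\Omega=\{x:\text{the non-key part lies in }\operatorname{conv}\{X^P\}_P,\text{ and every key has norm at most }1\}.$$

This set is fixed in advance and lies in the ball of radius $R=2\sqrt m$ about the origin.

Define the linear functions

$$\chi_a=\langle\alpha_a,w\rangle-3\eta t,\qquad\psi_{a,a'}=(1+10\eta)\langle\alpha_a,w\rangle-\langle\alpha_{a,a'},w'\rangle-10\eta t .$$

The function $\psi_{a,a'}$ vanishes at $c_{a,a'}$. It lies in $[1-\eta,1+\eta]$ at $c_{a,a''}$ for $a''\ne a'$, and it is at least $-13\eta$ at the other generators. Checking the generators also gives

$$\psi_{a,a'}\le2\chi_a\quad\text{on }\mathcal C. \tag{4.2}$$

Let $\Psi_P$ be the sum over $i$ of $\psi_{a_i,a_{i+1}}$, applied in the block of step $i$. Then $\Psi_P(X^P)=0$. By Lemma 4.1 and (4.1),

$$\Psi_P(X^{P'})\ge1-\eta-13\eta\Gamma\ge\tfrac12\qquad(P'\ne P). \tag{4.3}$$

**The map.** Fix a deterministic method that makes $KJ$ evaluations. We choose $F$ while it runs. Put $\kappa=n^{-2}$. Each block carries a provisional convex function $\varphi$. It equals $+\infty$ outside $\mathcal C\times\mathbb R^k$, and on that set it is the maximum of

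- the function $0$;
- the functions $\langle h,y\rangle-\eta t$ for $h\in\mathcal H$;
- a finite list of further affine functions.

Initially $\mathcal H$ is the unit ball and the list is empty. A query $x_e$ is answered by

$$x_e-p,\qquad p=\arg\min_{p'}\big\{\kappa\varphi(p')+\tfrac12\|p'-x_e\|^2\big\}. \tag{4.4}$$

By optimality, $(x_e-p)/\kappa$ is a normal vector to $\mathcal C\times\mathbb R^k$ at $p$ plus a convex combination of gradients of pieces active at $p$. All pieces will have key gradient of norm at most one. Hence the keys of $x_e$ and $p$ differ by at most $\kappa$.

The set $\mathcal H$ will always be the union of the unit ball of a subspace and a finite set of *recorded* vectors. The convex combination above needs at most one new vector from that ball. We record this vector and the point $p$.

Step $i$ of the path is handled during evaluations $iJ+1,\dots,(i+1)J$. At the start of this period $a_0,\dots,a_i$ are fixed, and the block of step $i$ is *activated*. When the $j$-th query of the period arrives, we make three changes in that block before answering.

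1. Choose $b_j$ uniformly at random among the unit vectors of $\mathbb R^k$ orthogonal to the key of this query, to $b_1,\dots,b_{j-1}$, and to all vectors and keys of points recorded since activation.
2. Replace the ball in $\mathcal H$ by the unit ball of $\{b_1,\dots,b_j\}^\perp$, keeping all recorded vectors.
3. Add the piece $\eta\chi_{a_i}-\langle b_j,y\rangle-j\kappa$.

After the $J$-th answer, we choose $a_{i+1}$ and add the last piece

$$\tfrac\eta2\,\psi_{a_i,a_{i+1}}-(J+1)\kappa. \tag{4.5}$$

The function of this block is not changed again.

If $i+1<K$, we choose $a_{i+1}$ so that

$$\chi_{a_{i+1}}(p)\le-\eta\,t(p)\qquad\text{for all points }p\text{ recorded so far, in all blocks.} \tag{4.6}$$

To see that this is possible, write the non-key part of $p$ as a nonnegative combination of generators. Let $\omega_a$ be the total coefficient of the generators $c_{a,\cdot}$. Then $\chi_a(p)\le\omega_a-2\eta t$, and at most $1/\eta$ addresses have $\omega_a>\eta t$. Altogether at most $mKJ/\eta<n^3$ addresses are excluded. The last address $a_K$ is arbitrary.

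Let $F$ be given by (4.4) with the final functions. It is the gradient of a sum of Moreau envelopes. Hence it is block separable, monotone and $1$-Lipschitz on $\mathbb R^n$.

**Lemma 4.2.** *With positive probability, for every choice of $a_K$, the map $F$ agrees with all the answers given and has a zero in $\Omega$.*

*Proof.* For an activated block put $y^*=\eta\sum_{j=1}^Jb_j$, so that $\|y^*\|\le1$. Each $b_j$ is uniform on the sphere of a subspace of dimension at least $k/2$. If $\|h\|\le1$ and $h$ is fixed before activation, then for real $\lambda$,

$$\mathbb E[\mathrm e^{\lambda\langle h,b_j\rangle}\mid\text{past}]\le \mathrm e^{\lambda^2/k}.$$

Since $\eta^2J\le1$, the same bound holds for $\mathbb E\,\mathrm e^{\lambda\langle h,y^*\rangle}$. Each of these inner products therefore exceeds $\eta$ in absolute value with probability at most $2\mathrm e^{-k\eta^2/4}$. A union bound over $O(n^2)$ events shows that, with positive probability,

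$$|\langle b_j,y\rangle|\le\eta\|y\|,\qquad|\langle h,y^*\rangle|\le\eta \tag{4.7}$$

in every activated block, for all $j$, all keys $y$ of points recorded before activation, and all vectors $h$ recorded before activation. Assume this.

No piece used in an optimality condition is ever removed. An answer thus remains correct provided that no later piece exceeds $\varphi(p)$ at its recorded point $p$. There are two cases.

If $p$ was recorded before activation, then $\varphi(p)=\max\{0,\|y\|-\eta t\}$. By (4.6) and (4.7),

$$\eta\chi_{a_i}(p)-\langle b_j,y\rangle\le\eta(\|y\|-\eta t)\le\varphi(p).$$

The piece (4.5) is negative at $p$, by (4.2) and (4.6).

If $p$ was recorded at the $j$-th query after activation, then $|\langle b_j,y\rangle|\le\kappa$. Hence $\varphi(p)\ge\eta\chi_{a_i}(p)-(j+1)\kappa$. A later piece with index $j'>j$ has value $\eta\chi_{a_i}(p)-j'\kappa$, which is no larger. By (4.2), the same is true of (4.5). So all answers agree with $F$.

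Finally, take $X^P$ with key $y^*$ in each activated block and key zero elsewhere. This point lies in $\Omega$. In an activated block, every $h\in\mathcal H$ either satisfies (4.7) or is orthogonal to $y^*$. The $j$-th added piece equals $\eta(1-3\eta)-\eta-j\kappa<0$, and (4.5) is negative. So every $\varphi$ takes its minimum value $0$ at this point, and $F$ vanishes there. □

**Theorem 4.3.** *For every $\gamma\in(0,1]$ there is $n_0$ such that, whenever $n=ms\ge n_0$ and $s\ge n^\gamma$,*

$$N(n,s,n^{-4})\ge n^{-\gamma}\min\{n,\,s^{3/4}n^{1/2}\}.$$

*This holds even when $F$ is known to be the gradient of a convex function.*

*Proof.* Fix an outcome as in Lemma 4.2, and let $x\in\Omega$ be the output after $KJ$ evaluations. Write its non-key part as a convex combination $\sum_{P'}\omega_{P'}X^{P'}$. Since $a_K$ is still free, we can choose it so that the true path $P$ has $\omega_P\le1/2$. By (4.3), $\Psi_P(x)\ge1/4$.

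Consider a block $e$ of $P$, and put $p=x_e-F_e(x_e)$. The origin minimizes $\varphi$ with value $0$, so $\|p\|\le\|x_e\|\le2$. Since $F_e(x_e)/\kappa\in\partial\varphi(p)$, we have $\varphi(p)\le2\|F_e(x_e)\|/\kappa$. The function $\psi$ of this block has gradient of norm at most $3$, so (4.5) gives

$$\psi(x_e)\le\Big(\frac4{\eta\kappa}+3\Big)\|F_e(x_e)\|+\frac{2(J+1)\kappa}\eta .$$

Summing over the $K$ blocks and using (4.1),

$$\tfrac14\le\Psi_P(x)\le7n^3\|F(x)\|+4n^{-1/2}.$$

For large $n$ this implies $\|F(x)\|>2n^{-7/2}\ge n^{-4}R$. Thus $KJ$ evaluations do not suffice.

The choice of $D$ gives $K\ge\sqrt{Mm}/q$. Hence, for some $c_\gamma>0$ and all large $n$,

$$KJ\ge\frac{c_\gamma\,s\sqrt{Mm}}{q\ln n}\ge\frac{c_\gamma\min\{n,s^{5/4}\sqrt m\}}{2q^2\ln n}\ge n^{-\gamma}\min\{n,s^{3/4}n^{1/2}\}.\qquad\square$$

## 5 Conclusions

For block separable monotone equations coupled by a convex constraint, we have determined the deterministic evaluation complexity at relative residual $n^{-4}$, up to a factor $n^{o(1)}$, in two ranges of block size. It is $s^{3/4}n^{1/2}$ when $n^\gamma\le s\le n^{2/9}$ for a fixed $\gamma>0$, and it is $n$ when $s\ge n^{2/3}$. The upper bound holds for every block size and depends only polylogarithmically on the accuracy.

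The gap between the two ranges comes from the cost $s^3$ of the probes. Reducing that term to $s^{3/2}$ would close it. The lower bound is proved only for deterministic methods. Algorithm 1 uses exact integrals and exact convex maximization between evaluations, and we make no claim about its arithmetic cost or storage.
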